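# On the limits of black-box proximal algorithms for convex problems with multiple non-smooth regularizers

Claude

*Autonomous unpublished manuscript*

Abstract— **We study which guarantees are available to any method that minimizes a smooth convex function plus several convex regularizers through gradients and proximal maps. For two regularizers acting on the same variable in $\mathbb{R}^n$, we prove that no such algorithm converges to a minimizer on every problem with a nonempty compact solution set ($n\ge2$), and that none approaches the solution set on every solvable problem with zero duality gap ($n\ge3$). Memory and step-size rules are unrestricted. The primal-dual flow of the proximal augmented Lagrangian achieves what remains: its primal variable approaches every nonempty compact solution set, without a constraint qualification. We then compare this flow with all time-invariant, locally Lipschitz proximal dynamics that solve every problem with a nonempty compact set of saddle points. If, on a given problem, one of them has a compact asymptotically stable set or an exponentially stable equilibrium point, then so does the flow. Among globally Lipschitz dynamics with constant proximal parameters, the same holds for global exponential stability.**

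Index Terms— **Asymptotic stability, constraint qualifications, converse theorems, exponential stability, operator splitting, proximal augmented Lagrangian.**

## I. Introduction

Estimation and control problems often combine a smooth convex cost with several non-smooth penalties or constraints. Splitting methods handle each term separately, through its gradient or its proximal map [1]–[3]. Their standard convergence theory assumes that the Lagrangian has a saddle point. With one regularizer acting directly on the optimization variable, every minimizer yields a saddle point. With two, this can fail, as it does for a generic linear cost on the intersection of two externally tangent discs.

The proximal augmented Lagrangian (PAL) of Dhingra, Khong, and Jovanović [4] leads to a primal-dual flow for any number of regularizers. Ozaslan, Hassan-Moghaddam, and Jovanović [5] proved its global asymptotic stability when the equilibrium set is nonempty and compact. They contrasted this with the possible divergence of multi-block ADMM [6] and asked for conditions for global exponential stability. For a lifted version of the flow, Ozaslan, Patrinos, and Jovanović [7] replaced compactness by a constraint qualification. They also obtained exponential stability under structural assumptions and showed that their flow needs a range condition to be globally exponentially stable for arbitrary regularizers.

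These results leave open whether such hypotheses reflect a weakness of one method or a limitation of all methods. Existing work on problems without multipliers treats particular algorithms, including the method of multipliers [8], Dykstra's algorithm [9], and Douglas–Rachford splitting [10], [11]. In [10], strong duality is shown to give convergence of objective values in an averaged or subsequential sense. Impossibility theorems for classes of splittings concern the memory of methods built from linear operations and resolvents [12], [13]. Necessary conditions for linear convergence are usually expressed through the fixed-point map of the method at hand [14].

In this paper, we prove limitations that hold for all black-box methods and show that the PAL flow attains them.

1. The primal variable of the PAL flow approaches the solution set whenever that set is nonempty and compact, even if no multiplier exists (Theorem 1).
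2. For at least two regularizers acting directly on $x\in\mathbb{R}^n$, no algorithm can strengthen this conclusion to convergence to a point ($n\ge2$) or drop compactness ($n\ge3$). Among objectives with nonempty compact solution sets, we characterize those for which convergence can be guaranteed for every splitting. The PAL flow converges for all of them (Theorems 2 and 3).
3. Consider time-invariant, locally Lipschitz dynamics that solve all problems with a nonempty compact saddle set. On a given problem, one of them has a compact asymptotically stable set if and only if the PAL flow does (Theorem 4).
4. The same equivalence holds for exponential stability of an equilibrium point, with a global version for globally Lipschitz dynamics. It extends to compact sets of equilibria for dynamics that also report multipliers (Theorem 5).

The negative results combine resisting oracles [15] with a diagonal argument of the kind used for identification in the limit [16]. The converse for exponential stability shows that a correct method must generate the multipliers internally. This resembles the internal model principle [17], and a version for fixed points of linear splittings appears in [13, Prop. 3.2].

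Section II defines the flow and the competing methods. Sections III-A and III-B treat convergence, Sections III-C and III-D treat stability, and Section IV discusses the scope of the results.

## II. Problem formulation and background

We consider

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\;\; F(x) := f(x)+\sum_{i=1}^r g_i(T_ix) \tag{1}$$

under the following standing assumption.

*Assumption 1:* Nonzero matrices $T_i\in\mathbb{R}^{m_i\times n}$ and a constant $L>0$ are fixed. A *problem* is a tuple $P=(f,g_1,\dots,g_r)$, where $f$ is convex with an $L$-Lipschitz gradient and each $g_i:\mathbb{R}^{m_i}\to\mathbb{R}\cup\{+\infty\}$ is proper, closed, and convex.

Let $T$ stack the matrices $T_i$ and let $g(z):=\sum_i g_i(z_i)$. Write $F^\star:=\inf F$, and let $X$ be the set of points at which $F$ is finite and equal to $F^\star$. The saddle set and the value function are

$$S:=\{(x,y)\mid \nabla f(x)+T^Ty=0,\;\; y\in\partial g(Tx)\},\qquad \vartheta(b):=\inf_x\,\big(f(x)+g(Tx+b)\big).$$

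By convex duality [18], if $X\neq\emptyset$ then

$$S=X\times\partial\vartheta(0). \tag{2}$$

When $F^\star$ is finite, the duality gap is zero if for each $\varepsilon>0$ there is $\bar y$ such that

$$f(x)+g(z)+\langle\bar y,Tx-z\rangle\ge F^\star-\varepsilon\quad\text{for all }x,z. \tag{3}$$

This is equivalent to lower semicontinuity of $\vartheta$ at zero.

We call $P$ *regular* if $S$ is nonempty and compact. In particular, $P$ is regular if all $g_i$ are finite-valued and $F$ is coercive. For $p=(c,b)$, we denote by $P_p$ the problem with terms $f-\langle c,\cdot\rangle$ and $g_i(\cdot+b_i)$, and by $S_p$ its saddle set.

Proximal maps are characterized by

$$z=\mathbf{prox}_{\nu g_i}(q)\iff (q-z)/\nu\in\partial g_i(z). \tag{4}$$

They are nonexpansive in $q$ and locally Lipschitz in $(q,\nu)$ for $\nu>0$. We write $M_{\nu g_i}$ for the corresponding Moreau envelope.

### A. The PAL flow

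Fix $\mu_i>0$, with maximum $\bar\mu$ and minimum $\underline\mu$, and put $\|e\|_\mu^2:=\sum_i\|e_i\|^2/\mu_i$. For $\psi=(x,y)$, define

$$z_i:=\mathbf{prox}_{\mu_ig_i}(T_ix+\mu_iy_i),\qquad e:=Tx-z,\qquad w_i:=y_i+e_i/\mu_i\in\partial g_i(z_i).$$

The PAL is

$$\mathcal L_\mu(x;y)=f(x)+g(z)+\langle y,e\rangle+\tfrac12\|e\|_\mu^2 .$$

It is convex in $x$ and concave in $y$, and its gradient is Lipschitz with some constant $\Lambda$. The PAL flow [4], [5] is

$$\dot x=-\nabla_x\mathcal L_\mu=-\nabla f(x)-T^Tw,\qquad \dot y=\nabla_y\mathcal L_\mu=e. \tag{5}$$

We abbreviate it as $\dot\psi=-G(\psi)$. Its solutions exist for all $t\ge0$, and its equilibrium set is $S$.

### B. Black-box algorithms and proximal dynamics

The *$R$-data* of $P$ consist of the triples $(x,f(x),\nabla f(x))$ with $\|x\|\le R$ and, for each $i$, the triples $(z,g_i(z),w)$ with $w\in\partial g_i(z)$ and $\|z\|,\|w\|\le R$.

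*Definition 1:* An *algorithm* assigns to each problem $P$ an output $x_P(t)$, in continuous or discrete time, with the following property. For every $P$ and $t$ there is $R<\infty$ such that $x_{P'}(t)=x_P(t)$ whenever the $R$-data of $P'$ contain those of $P$.

By (4), this covers every deterministic iteration that makes finitely many calls to $f$, $\nabla f$, and the proximal maps per step. It allows line searches, variable metrics, vanishing steps, restarts, and unlimited memory. It also covers (5) from a fixed initial condition. It does not allow evaluating $g_i$ at a point where $g_i$ has no subgradient.

To discuss stability, we need a state.

*Definition 2:* A *proximal dynamics* is a system on $\mathbb{R}^d$, for any $d$, of the form

$$\dot\xi=\Phi(\xi,a_1,\dots,a_J)\quad\text{or}\quad \xi^+=\Phi(\xi,a_1,\dots,a_J),\qquad x=\Gamma(\xi,a_1,\dots,a_J).$$

Each call $a_k$ is either $\nabla f(q_k)$ or $\mathbf{prox}_{\nu_kg_{i_k}}(q_k)$, where $q_k$ and $\nu_k>0$ are functions of $(\xi,a_1,\dots,a_{k-1})$. The maps $\Phi,\Gamma,q_k,\nu_k$ are locally Lipschitz. They and the order of the calls may depend on $T$ and $L$, but not on $P$. The dynamics

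- is *sound* if, on every regular problem, every bounded solution satisfies $\operatorname{dist}(x(t),X)\to0$;
- *reports multipliers* if it has a second output $y$ of the same form and these solutions satisfy $\operatorname{dist}((x(t),y(t)),S)\to0$;
- is *globally Lipschitz* if all its defining maps are globally Lipschitz and the $\nu_k$ are constant.

By Lemma 1 below, the PAL flow has all three properties. The splitting dynamics of [5, Thm. 2] is also sound.

## III. Limits on convergence and stability

### A. The PAL flow without constraint qualifications

Along a solution of (5), let $v(t):=\|\dot\psi(t)\|$ and $\ell(t):=\mathcal L_\mu(x(t);y(t))$. Since $\dot\ell=\|e\|^2-\|\dot x\|^2$,

$$v^2=2\|e\|^2-\dot\ell. \tag{6}$$

We begin with an incremental form of the Lyapunov calculation in [4], [5].

*Lemma 1:* The speed $v$ is nonincreasing and, for $t,h\ge0$,

$$\int_t^\infty\|e(\tau+h)-e(\tau)\|^2\,d\tau\le\tfrac{\bar\mu}{2}\,h^2v(t)^2. \tag{7}$$

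If $S\ne\emptyset$, then the distance from $\psi(t)$ to each point of $S$ is nonincreasing, $\psi(t)$ converges to a point of $S$, and

$$t\,v(t)^2\le(\bar\mu+\Lambda)\operatorname{dist}^2(\psi(0),S). \tag{8}$$

*Proof:* Let $\Delta$ denote the difference between two solutions. Using $T\Delta x=\Delta z+\Delta e$ and monotonicity of $\nabla f$ and $\partial g$, we obtain

$$\tfrac{d}{dt}\tfrac12\|\Delta\psi\|^2=-\langle\Delta\nabla f,\Delta x\rangle-\langle\Delta w,\Delta z\rangle-\|\Delta e\|_\mu^2\le-\|\Delta e\|^2/\bar\mu .$$

Apply this to $\psi(\cdot+h)$ and $\psi$. The distance between them is nonincreasing, and dividing by $h\downarrow0$ shows that $v$ is nonincreasing. Integration gives (7), because $\|\psi(t+h)-\psi(t)\|\le hv(t)$.

Next, take the second solution to be $\psi^\star\in S$ and put $D:=\|\psi(0)-\psi^\star\|$. Then $\|\psi(t)-\psi^\star\|$ is nonincreasing and $\int_0^\infty\|e\|^2\le\bar\mu D^2/2$. Since $\nabla\mathcal L_\mu(\psi^\star)=0$, we have $|\ell(t)-\mathcal L_\mu(\psi^\star)|\le\Lambda D^2/2$. Integrating (6) yields (8). Thus every cluster point of $\psi$ lies in $S$, and monotonicity of the distance to such a point gives convergence. ∎

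Without a saddle point, this Lyapunov function is unavailable. We use the convex-concave structure at pairs of times separated by about $\sqrt t$ instead.

*Theorem 1:* Let Assumption 1 hold and let $X$ be nonempty and compact. Then every solution of (5) satisfies

$$\operatorname{dist}(x(t),X)\to0,\qquad f(x(t))+g(z(t))\to F^\star,\qquad \|\dot\psi(t)\|=O(t^{-1/2}).$$

*Proof:* The function

$$\chi(x,b):=\max\{f(x)+g(Tx+b)-F^\star,\;\|b\|\}$$

is closed, proper, and convex, and its set of minimizers is $X\times\{0\}$. Hence its sublevel sets are compact [18, Cor. 8.7.1], and convexity gives

$$\|x\|\le C\,(1+\chi(x,b)). \tag{9}$$

Here and below, $C$ denotes constants that do not depend on time. Compactness of the sublevel sets also makes $\vartheta$ lower semicontinuous at zero, so (3) holds.

Fix $x^\star\in X$ and put $\varphi:=f(x)+g(z)$ along the solution. The subgradient inequalities at $x$ and $z$ give

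$$F^\star\ge\varphi+\langle\dot x,x-x^\star\rangle+\langle w,e\rangle .$$

Since $\langle w,e\rangle\ge\langle y,\dot y\rangle$, this and (3) imply

$$-\varepsilon-\langle\dot y,\bar y\rangle\;\le\;\varphi-F^\star\;\le\;-\langle\dot x,x-x^\star\rangle-\langle\dot y,y\rangle. \tag{10}$$

Therefore $\tfrac{d}{dt}\tfrac12\|\psi-(x^\star,\bar y)\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary,

$$\rho(t):=\|x^\star\|+\max_{\tau\le3t}\|\psi(\tau)\|=o(\sqrt t).$$

Fix $t$ and put $B:=1+\rho(t)v(t)$. From (10) with $\varepsilon=1$, from (9) with $b=-e$, and from $\|e\|\le v\le v(0)$, we get

$$|\varphi(\tau)|+\|x(\tau)\|+|\ell(\tau)|\le CB,\qquad \tau\in[t,3t]. \tag{11}$$

Let $0<h\le t$. Bound $\mathcal L_\mu(x(\tau+h);y(\tau))$ from above by concavity in $y$ and from below by convexity in $x$. This gives

$$\langle e(\tau+h),\,y(\tau+h)-y(\tau)\rangle\le\ell(\tau+h)-\ell(\tau)+\langle\dot x(\tau),\,x(\tau+h)-x(\tau)\rangle. \tag{12}$$

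Because $\dot y=e$, the left side is at least

$$\tfrac h2\|e(\tau+h)\|^2-\tfrac12\int_0^h\|e(\tau+h)-e(\tau+\sigma)\|^2\,d\sigma .$$

Integrate (12) over $\tau\in[t,3t-h]$. The terms in $\ell$ cancel except on two intervals of length $h$. By (7) and (11),

$$\tfrac h2\int_{2t}^{3t}\|e\|^2\,d\tau\le\tfrac{\bar\mu}{4}\,h^3v(t)^2+CB\,\big(h+t\,v(t)\big).$$

Integrating (6) over $[2t,3t]$ and using (11) again, we obtain

$$t\,v(3t)^2\le\bar\mu h^2v(t)^2+CB\,\big(1+t\,v(t)/h\big).$$

Let $U(t):=\sqrt t\,v(t)$ and, for large $t$, choose $h^2=t/(12\bar\mu)$. Since $B=1+o(1)\,U(t)$,

$$U(3t)^2\le\tfrac14U(t)^2+C\big(1+o(1)U(t)\big)\big(1+U(t)\big)\le\tfrac12U(t)^2+C'$$

for all $t\ge t_0$. The function $U$ is bounded on $[t_0,3t_0]$, so it is bounded on $[t_0,\infty)$.

Thus $v=O(t^{-1/2})$ and $\rho v\to0$. Now (10) gives $\varphi\to F^\star$, and (11) shows that $x$ is bounded. Since $Tx-z\to0$ and $g$ is lower semicontinuous, every cluster point of $x$ belongs to $X$. ∎

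### B. What no algorithm can guarantee

In this subsection, $r\ge2$ and $T_i=I$ for all $i$. Choose orthonormal affine coordinates $x=(s,u)\in\mathbb{R}^{n-1}\times\mathbb{R}$. Given finite convex functions $h_j$ on $\mathbb{R}^{n-1}$ and numbers $\lambda_j>0$, define for $k\in\{1,2,\dots,\infty\}$

$$H_k(s):=\sup_{j\le k}h_j(s),\qquad \gamma_k(s,u):=\begin{cases}\displaystyle\sup_{j\le k}\big(h_j(s)-\lambda_j\sqrt u\big),&u\ge0,\\ +\infty,&u<0.\end{cases}$$

Let $P^k$ be the problem in which $g_1$ is the indicator function of $\{u=0\}$, $g_2=\gamma_k$, and all other terms vanish. Its objective equals $H_k$ on $\{u=0\}$ and $+\infty$ elsewhere. In particular, its solution set $X_k$ does not depend on the $\lambda_j$.

*Lemma 2:* Suppose that $H_\infty$ is proper and that $X_k\neq\emptyset$ for all finite $k$. Suppose also that an algorithm satisfies $\operatorname{dist}(x_{P^k}(t),X_k)\to0$ for every finite $k$ and every choice of the $\lambda_j$. Then there are numbers $\lambda_j>0$ and times $t_k\to\infty$ such that

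$$\operatorname{dist}(x_{P^\infty}(t_k),X_k)\le1/k .$$

*Proof:* Set $\lambda_1=1$ and suppose that $\lambda_1,\dots,\lambda_k$ have been chosen. Pick $t_k\ge k$ with $\operatorname{dist}(x_{P^k}(t_k),X_k)\le1/k$. Let $R_k$ be a radius that determines this output in the sense of Definition 1, chosen so that $R_k\ge R_{k-1}$. The set

$$Z_k:=\{z\mid \|z\|\le R_k\text{ and }\partial\gamma_k(z)\text{ contains a vector of norm at most }R_k\}$$

is compact, because $\partial\gamma_k$ has a closed graph. The inequality

$$\gamma_k(s,u)\le\gamma_k(s,0)-\big(\min_{j\le k}\lambda_j\big)\sqrt u,\qquad u\ge0,$$

shows that $\gamma_k$ has no subgradient where $u=0$. Hence $u$ is bounded away from zero on $Z_k$. We can therefore choose $\lambda_{k+1}$ so large that $h_{k+1}(s)-\lambda_{k+1}\sqrt u\le\gamma_k(s,u)$ on $Z_k$.

Now $\gamma_{k+1}\ge\gamma_k$, with equality on $Z_k$. Every subgradient of $\gamma_k$ at a point of $Z_k$ is thus a subgradient of $\gamma_{k+1}$, and $Z_k\subseteq Z_{k+1}$. By induction, $\gamma_\infty\ge\gamma_k$ with equality on $Z_k$.

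The function $\gamma_\infty$ is closed, proper, and convex, and the $R_k$-data of $P^\infty$ contain those of $P^k$. Consequently $x_{P^\infty}(t_k)=x_{P^k}(t_k)$. ∎

A *splitting* of a function $F$ is any problem whose objective is $F$. An algorithm is *consistent* if its output converges to the minimizer on every problem that has exactly one. This rules out methods that simply return a stored minimizer of $F$. By Theorem 1, the PAL flow is consistent.

*Theorem 2:* Let Assumption 1 hold with $r\ge2$ and $T_i=I$. Let $F$ be proper, closed, and convex, with a nonempty compact solution set $X$. The following are equivalent:

(a) The output of some consistent algorithm converges on every splitting of $F$.

(b) $X$ is a singleton or $\operatorname{dom}F$ has nonempty interior.

(c) For every splitting of $F$ and every initial condition, $x(t)$ in (5) converges to a point of $X$.

If (b) fails, then for each consistent algorithm there is a splitting of $F$ on which every point of $X$ is a cluster point of the output.

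*Proof:* Assume (b). If $X$ is a singleton, Theorem 1 gives (c). If $\operatorname{dom}F$ has an interior point, that point is interior to every $\operatorname{dom}g_i$. The sum rule [18, Thm. 23.8] then gives $S\ne\emptyset$, and Lemma 1 gives (c). Since the PAL flow is consistent, (c) implies (a).

It remains to prove the last assertion, which also shows that (a) implies (b). If (b) fails, we can choose coordinates in which $\operatorname{dom}F\subseteq\{u=0\}$. Regard $F$ as a function of $s$. We may assume $F^\star=0$, since a constant can be added to all $h_k$ below. The envelopes

$$F_k(s):=\inf_{s'}\big(F(s')+k\|s-s'\|\big)$$

are finite, convex, and nonnegative. They vanish exactly on $X$ and increase pointwise to $F$. Since $X$ is compact, $F_1$ grows at least linearly. Hence there is $\delta>0$ such that

$$\delta\|s-s'\|\le F_1(s)+1\quad\text{for all }s\text{ and all }s'\in X .$$

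Choose $s^k\in X$ so that every point of $X$ is a cluster point of this sequence. With $\varepsilon_k:=2^{-k}$, define

$$h_k(s):=(1-\varepsilon_k)F_k(s)-\varepsilon_k+\varepsilon_{k+1}\,\delta\,\|s-s^k\| .$$

The unique minimizer of $h_k$ is $s^k$, and

$$h_k\le(1-\varepsilon_{k+1})F_k-\varepsilon_{k+1}\le h_{k+1}.$$

Thus $H_k=h_k$, $X_k=\{(s^k,0)\}$, and $H_\infty=F$. Lemma 2 applies to any consistent algorithm, and $P^\infty$ is the required splitting. ∎

The next theorem shows that no change of algorithm can strengthen Theorem 1 to point convergence or remove its compactness hypothesis.

*Theorem 3:* Let Assumption 1 hold with $r\ge2$ and $T_i=I$, and fix any algorithm.

(i) If $n\ge2$, there is a problem with nonempty compact $X$ on which the output does not converge to a point of $X$.

(ii) If $n\ge3$, there is a problem with nonempty $X$ and zero duality gap on which $\operatorname{dist}(x(t),X)$ does not tend to zero.

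*Proof:* If the algorithm is not consistent, (i) is immediate. Otherwise, apply Theorem 2 to the indicator function of a line segment.

For (ii), let $u$ be the last coordinate, let $\varepsilon_k:=2^{-k}$, and take

$$h_k(s):=\max\big\{\varepsilon_k(|s_2-1|-2),\;\;|s_2|-\varepsilon_k(1+s_1)\big\}.$$

For finite $k$ we have $H_k\ge-2\varepsilon_k$. Equality requires $s_2=1$, and it holds when $s_2=1$ and $s_1$ is large. Hence $\emptyset\ne X_k\subseteq\{s_2=1\}$. On the other hand, $H_\infty(s)\ge|s_2|$ and $H_\infty(0)=0$, so $\emptyset\neq X_\infty\subseteq\{s_2=0\}$.

All these problems have zero duality gap, for any choice of the $\lambda_j$. To see this, let $\bar y_1=-\bar y_2$ be $N>0$ times the last unit vector, with the other multipliers zero. For $P^k$, and hence for $P^\infty$, the left side of (3) is at least

$$\inf_{s,u}\big(\gamma_k(s,u)+Nu\big)\ge-2\varepsilon_k-\max_{j\le k}\lambda_j^2/(4N).$$

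Letting $N\to\infty$ proves the claim for $P^k$. Then letting $k\to\infty$ proves it for $P^\infty$.

If the algorithm fails to approach $X_k$ on some $P^k$ with $k$ finite, we are done. Otherwise, Lemma 2 gives $\operatorname{dist}(x_{P^\infty}(t_k),X_\infty)\ge1-1/k$. ∎

*Remark 1:* The second regularizer is essential. For $r=1$ and $T_1=I$, every $x\in X$ gives the saddle point $(x,-\nabla f(x))$. By Lemma 1, the PAL flow then converges on every solvable problem.

### C. A converse theorem for asymptotic stability

We return to general $r$ and $T_i$. The *signals* of a proximal dynamics are $\xi$, the outputs, the quantities $q_k,\nu_k,a_k$, and the subgradients $w_k:=(q_k-a_k)/\nu_k$ produced by proximal calls. Let $Q$ be a compact set of call arguments. We say that $P'$ is *$\eta$-close to $P$ on $Q$* if the answers of the two problems to any call with arguments in $Q$ differ by at most $\eta$.

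For example, $P_p$ is $\|p\|$-close to $P$ on every $Q$. Indeed,

$$\mathbf{prox}_{\nu g_i(\cdot+b_i)}(q)=\mathbf{prox}_{\nu g_i}(q+b_i)-b_i,$$

and $I-\mathbf{prox}_{\nu g_i}$ is nonexpansive.

The following lemma is the classical robustness property of stable sets.

*Lemma 3:* Let a proximal dynamics have a nonempty compact asymptotically stable set $A$ on $P$. There are $Q$ and $\eta_0>0$ such that the following hold whenever $P'$ is $\eta$-close to $P$ on $Q$ and $\eta\le\eta_0$.

(i) Solutions for $P'$ that start in $A$ are bounded.

(ii) If $A$ is exponentially stable, then at each time their signals are within $C\eta$ of the signals that $P$ produces at some point of $A$. The constant $C$ does not depend on $P'$ or $\eta$.

If the dynamics is globally Lipschitz and $A$ is globally exponentially stable, both statements hold for every $\eta>0$, with one constant $C$ and with $Q$ depending on $\eta$.

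*Proof:* Write $A_\delta:=\{\xi\mid\operatorname{dist}(\xi,A)\le\delta\}$. Let $Q$ be a compact neighborhood of the arguments that $P$ produces on $A_2$, with proximal parameters bounded away from zero. For small $\eta$, induction over the calls shows that the signals and right-hand sides for $P$ and $P'$ differ by $O(\eta)$ at each state in $A_2$.

A compact asymptotically stable set attracts a neighborhood uniformly [19]. Thus there are $\delta\in(0,1]$ and $\tau>0$ such that solutions for $P$ starting in $A_\delta$ remain in $A_1$ and lie in $A_{\delta/2}$ at time $\tau$. By Gronwall's inequality, or its discrete version, the solution for $P'$ from the same state stays within $C_1\eta$ of this solution on $[0,\tau]$. If $C_1\eta\le\delta/2$, it lies in $A_\delta$ at time $\tau$. Repeating the argument proves (i).

For (ii), decrease $\delta$ and choose $\tau$ so that solutions for $P$ halve their distance to $A$ in time $\tau$. The distances $d_j$ of the perturbed solution at times $j\tau$ satisfy $d_0=0$ and

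$$d_{j+1}\le d_j/2+C_1\eta .$$

Hence the distance is $O(\eta)$ at all times. The bound on the signals follows from their Lipschitz dependence on the state.

In the global case, $\tau$ and all Lipschitz constants are independent of the region. The same recursion applies with $A_2$ replaced by a neighborhood whose radius is a sufficiently large multiple of $\eta$. ∎

Soundness says nothing directly about problems that are not regular. However, a bounded solution cannot distinguish such a problem from its regular modifications.

*Lemma 4:* If a sound proximal dynamics has a bounded solution on $P$, then $X\ne\emptyset$.

*Proof:* All signals of the solution are bounded. Let $\bar x$ be a cluster point of its output. Let $W_i$ be the closure of the set of pairs $(a_k,w_k)$ produced by calls to $g_i$. This is a compact, possibly empty, subset of the graph of $\partial g_i$.

For large $N$, the function

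$$g_i^N(z):=\inf_{z'}\big(g_i(z')+N\|z-z'\|\big)$$

is finite, convex, and $N$-Lipschitz, and the graph of $\partial g_i^N$ contains $W_i$. Moreover, $g_i^N\uparrow g_i$ pointwise.

By [20, Thm. 18.15], there is a proper closed convex function $\check f$ with

$$f(x)=\min_{x'}\big(\check f(x')+\tfrac L2\|x-x'\|^2\big).$$

Restrict $x'$ to a closed ball that contains the minimizers for all $\|x\|\le N$. This defines a convex function $f^N$ with an $L$-Lipschitz gradient that equals $f$ for $\|x\|\le N$ and grows quadratically.

The problem $(f^N,g_1^N,\dots,g_r^N)$ is regular. For large $N$, it answers every call along our solution as $P$ does, so it has the same solution. By soundness, $\bar x$ minimizes its objective $F^N$. Hence $F^N(\bar x)\le F(x)$ whenever $\|x\|\le N$. Letting $N\to\infty$ gives $F(\bar x)\le\inf F$.

It remains to show that $F(\bar x)$ is finite. Suppose that $T_i\bar x\notin\operatorname{dom}g_i$. The convex hull of the first components of $W_i$ is a compact subset of $\operatorname{dom}g_i$. Thus there is a vector $\omega$ with $\langle\omega,z-T_i\bar x\rangle<-1$ on this hull. Such vectors form an open set and $T_i\ne0$, so we may assume $T_i^T\omega\ne0$.

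Fix a large $N$ and add to $g_i^N$ the term

$$\lambda\max\{0,\;1+\langle\omega,z-T_i\bar x\rangle\},\qquad\lambda>0 .$$

The problem remains regular and the solution is unchanged. Soundness now gives $-\lambda T_i^T\omega\in\partial F^N(\bar x)$ for every $\lambda>0$. This contradicts the boundedness of $\partial F^N(\bar x)$. ∎

*Theorem 4:* Let Assumption 1 hold. For any problem $P$ and any $\mu_i>0$, the following are equivalent:

(a) Some sound proximal dynamics has a nonempty compact locally asymptotically stable set on $P$.

(b) $P$ is regular.

(c) The equilibrium set of (5) is nonempty, compact, and globally asymptotically stable.

*Proof:* The implication from (b) to (c) is the stability result of [5] and follows from Lemma 1. Since (5) is sound, (c) implies (a).

Assume (a). By Lemmas 3 and 4, $P_p$ has a minimizer for every small $p=(c,b)$. Taking $b=0$ shows that $F-\langle c,\cdot\rangle$ is bounded below for all small $c$. Hence $F$ is coercive, and $X$ is nonempty and compact. Taking $c=0$ shows that the convex function $\vartheta$ is finite near zero. Hence $\partial\vartheta(0)$ is nonempty and compact, and (2) gives (b). ∎

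Thus the compactness of the saddle set used in [5] is necessary for any sound dynamics to have a compact asymptotically stable set. This includes sets that contain periodic or chaotic motions.

### D. A converse theorem for exponential stability

A set $A$ is exponentially stable if there are $\alpha,\beta>0$ such that

$$\operatorname{dist}(\xi(t),A)\le\alpha e^{-\beta t}\operatorname{dist}(\xi(0),A)$$

for all initial conditions near $A$, or for all initial conditions in the global case. The relevant property of the problem is the error bound

$$\operatorname{dist}(\hat\psi,S)\le\kappa\|p\|\quad\text{whenever }\hat\psi\in S_p\text{ and }\|p\|\le p_0. \tag{13}$$

Error bounds are a standard route to linear rates [7], [21]. The main content of the next theorem is that (13), which involves the multipliers, is necessary even for methods that report only $x$.

*Theorem 5:* Let Assumption 1 hold. For any problem $P$ and any $\mu_i>0$, the following are equivalent:

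(a) Some sound proximal dynamics has a locally exponentially stable equilibrium point on $P$.

(b) $S$ is a singleton, and (13) holds for some $\kappa$ and some $p_0>0$.

(c) The flow (5) has a locally exponentially stable equilibrium point.

The equivalence holds with global exponential stability if the dynamics in (a) is globally Lipschitz and $p_0=\infty$ in (b). For dynamics that report multipliers, both equivalences also hold with "equilibrium point" replaced by "nonempty compact set of equilibria" and "a singleton" replaced by "nonempty and compact."

*Proof:* In every version, (c) implies (a).

*(b) implies (c).* For any $\psi=(x,y)$, the pair $(x,w)$ belongs to $S_p$ with $p=G(\psi)$. Since $\|w-y\|\le\|G(\psi)\|/\underline\mu$, (13) gives

$$\operatorname{dist}(\psi,S)\le(\kappa+1/\underline\mu)\,\|G(\psi)\|\quad\text{if }\|G(\psi)\|\le p_0 .$$

The last condition holds along any solution with $\operatorname{dist}(\psi(0),S)\le p_0/\Lambda$. By (8), the nonincreasing function $\operatorname{dist}(\psi(t),S)$ is then at least halved on every time interval of length $4(\kappa+1/\underline\mu)^2(\bar\mu+\Lambda)$.

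*(a) implies (b).* By Theorem 4, $P$ is regular. Let $A$ be the exponentially stable point or set. Take $\hat\psi=(\hat x,\hat y)\in S_p$ and $\eta>\|p\|$, with $\eta\le\eta_0$ in the local case, and let $Q$ be given by Lemma 3.

We first construct a nearby smooth problem whose only saddle point is $\hat\psi$. Put $\hat z_i:=T_i\hat x$. This point minimizes $\tilde g_i(z):=g_i(z+b_i)-\langle\hat y_i,z\rangle$. For $\varepsilon\in(0,1)$, define a problem $P'$ by

$$\begin{aligned} f^\varepsilon(x)&:=(1-\varepsilon)f(x)+\varepsilon\big(\langle\nabla f(\hat x),x\rangle+\tfrac L2\|x-\hat x\|^2\big)-\langle c,x\rangle,\\ g_i^\varepsilon(z)&:=M_{\varepsilon\tilde g_i}(z)+\langle\hat y_i,z\rangle+\tfrac\varepsilon2\|z-\hat z_i\|^2 . \end{aligned}$$

These functions are continuously differentiable and strongly convex, and $\nabla f^\varepsilon$ is $L$-Lipschitz. Since $\nabla f^\varepsilon(\hat x)=\nabla f(\hat x)-c$ and $\nabla g_i^\varepsilon(\hat z_i)=\hat y_i$, the saddle set of $P'$ is $\{\hat\psi\}$.

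If $w\in\partial g_i(z+b_i)$ and $z':=z+\varepsilon(w-\hat y_i)$, then

$$\nabla g_i^\varepsilon(z')=w+\varepsilon(z'-\hat z_i).$$

By (4) and nonexpansiveness, $P'$ is therefore $O(\varepsilon)$-close to $P_p$ on $Q$. Fix $\varepsilon$ so small that $P'$ is $\eta$-close to $P$ on $Q$, and run the dynamics on $P'$ from a point of $A$. By Lemma 3 and soundness, this solution is bounded and $x(t)\to\hat x$.

Suppose first that the dynamics reports multipliers. Its outputs then converge to $\hat\psi$. They stay within $C\eta$ of the outputs that $P$ produces on $A$, and those lie in $S$ because $A$ consists of equilibria. Letting $\eta\downarrow\|p\|$ proves (13).

Now suppose that $A$ is a single point and that only $x$ is reported. We claim that, for each $i$, the point $\hat z_i$ lies in the closure of the answers returned by calls to $g_i^\varepsilon$ along this solution. If not, choose $\omega$ with $T_i^T\omega\neq0$ and replace $g_i^\varepsilon$ by

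$$\max\big\{g_i^\varepsilon(z),\;\;g_i^\varepsilon(\hat z_i)+\delta+\langle\hat y_i+\delta\omega,\,z-\hat z_i\rangle\big\}.$$

By strong convexity, this changes the function only in a neighborhood of $\hat z_i$ that shrinks to a point as $\delta\downarrow0$. For small $\delta>0$, the solution is therefore unchanged. The new problem is regular, but its objective has gradient $\delta T_i^T\omega\ne0$ at $\hat x$. This contradicts soundness and proves the claim.

By continuity of $\nabla g_i^\varepsilon$, the multiplier $\hat y_i$ lies in the closure of the corresponding signals $w_k$. At the single point $A$, the problem $P$ produces one output $x^\circ$ and finitely many subgradients $w_k^\circ$. Let $E$ be the finite set of pairs $(x^\circ,y)$ in which each $y_i$ is one of the $w_k^\circ$ from a call to $g_i$. This set does not depend on $p$ or $\hat\psi$. Lemma 3 and $\eta\downarrow\|p\|$ give

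$$\operatorname{dist}(\hat\psi,E)\le C'\|p\|. \tag{14}$$

Taking $p=0$ shows that $S\subseteq E$. Since $S$ is nonempty and convex, it is a singleton $\{\psi^\star\}$.

There is $p_1>0$ such that $\psi^\star$ is a nearest point of $E$ to $\hat\psi$ whenever $\|p\|\le p_1$. Otherwise, (14) would give points of $S_{p^j}$, with $p^j\to0$, converging to a point of $E\setminus S$. This is impossible because $\partial g$ has a closed graph. Hence (13) holds with $p_0=p_1$.

In the global case, (14) holds for all $p$. For $\|p\|>p_1$ it gives

$$\|\hat\psi-\psi^\star\|\le\big(C'+\operatorname{diam}(E)/p_1\big)\|p\|,$$

so (13) holds with $p_0=\infty$. ∎

For strongly convex $f$ and full row rank $T$, global exponential stability was proved in [4] for sufficiently large $\mu$, and [7] showed that a range condition is needed for the lifted flow. Theorem 5 shows that no sound dynamics can dispense with the rank condition for arbitrary regularizers.

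*Corollary 1:* Let Assumption 1 hold. If $T$ has full row rank, then (5) has a globally exponentially stable equilibrium point whenever $f$ is strongly convex. Otherwise, no sound proximal dynamics has a locally exponentially stable equilibrium point on the regular problem

$$f(x)=\tfrac L2\|x\|^2,\qquad g_i(z)=\|z\|^{3/2}.$$

*Proof:* Let $T$ have full row rank, with smallest singular value $\sigma$, and let $f$ be $m_f$-strongly convex. Then $X\neq\emptyset$ and $\vartheta$ is finite everywhere, so $S\ne\emptyset$. By monotonicity of $\partial g$, the difference between a point of $S_p$ and a point of $S$ satisfies

$$m_f\|\Delta x\|^2\le\|c\|\|\Delta x\|+\|b\|\|\Delta y\|,\qquad \sigma\|\Delta y\|\le\|c\|+L\|\Delta x\| .$$

Hence $S$ is a singleton and (13) holds with $p_0=\infty$.

For the second statement, $S=\{(0,0)\}$. If $T^Ty=0$, then $(0,y)\in S_{(0,b)}$ with $b_i=\tfrac49\|y_i\|\,y_i$. Letting $y\to0$ through nonzero vectors of $\ker T^T$ violates (13). ∎

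## IV. Concluding remarks

With two non-smooth regularizers, the existence of a minimizer does not suffice for any black-box proximal algorithm to guarantee convergence. When the solution set is nonempty and compact, the PAL flow approaches it without multipliers, and no algorithm can guarantee convergence to a single point on this class. On each individual problem, the PAL flow also has a compact asymptotically stable set, or an exponentially stable equilibrium point, whenever any sound proximal dynamics does.

These comparisons are qualitative, and other methods may have better rate constants. They do not cover methods designed for a restricted family of regularizers, and the stability converses do not cover non-Lipschitz or time-varying dynamics. For dynamics that report only the primal variable, exponential stability of a continuum of equilibria is not characterized here.
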